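# Order Optimal Bounds for Non-Convex Federated Learning with Unequal Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated minimization of a non-convex Lipschitz loss over $[-1,1]^d$, when machine $i$ holds $n_i$ samples and may send $B$ bits to a server. Sharifnassab, Salehkaleybar, and Golestani found the one-shot minimax error for equal sample sizes and left the unequal case open. We show that, up to polylogarithmic factors, the answer is
$$\max\Big(N^{-1/2},\ \big(B\textstyle\sum_i n_i^{d/2}\big)^{-1/d}\Big),\qquad N=\sum_i n_i .$$
With unrestricted interaction, the sum is replaced by $N\max_i n_i^{d/2-1}$, and two rounds suffice. The two rates agree for equal sample sizes. For unequal sizes, the interactive error can be as small as the one-shot error raised to the power $2-2/d$, and no smaller. Our lower bound also limits multi-round protocols: improving on the one-shot error by a factor $g$ requires $\tilde\Omega(g^2)-1$ broadcast bits, whatever the number of rounds.

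**Index Terms.** Federated learning, unequal sample sizes, non-convex optimization, communication complexity.

## I. Introduction

### A. General Background

Suppose that $m$ machines hold independent samples of a random Lipschitz function on $[-1,1]^d$, and that a server wants to minimize its expectation. In the one-shot setting, each machine sends one $B$-bit message and receives nothing. When every machine has $n$ samples, Sharifnassab, Salehkaleybar, and Golestani [1] proved that the minimax error is $\max\big((mn)^{-1/2},\,n^{-1/2}(mB)^{-1/d}\big)$, up to polylogarithmic factors. They closed by asking for lower and upper bounds when machine $i$ has its own sample size $n_i$.

Unequal sizes create a new difficulty. A crowd of small machines can tell the server which region of the domain is promising. A large machine can locate a good point inside any given region, but it does not know which region the crowd will select. We show that this mismatch determines the one-shot error.

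### B. Our Contributions

Let $n_1\ge\dots\ge n_m$, $N=\sum_i n_i$, and $S=\sum_i n_i^{d/2}$. The following statements hold for fixed $d\ge2$ and at least logarithmic $B$, up to polylogarithmic factors.

- The one-shot minimax error is $N^{-1/2}+(BS)^{-1/d}$, for every list of sample sizes.
- The interactive minimax error is $N^{-1/2}+(BNn_1^{d/2-1})^{-1/d}$. For $d\ge 3$ it can be polynomially smaller. For example, take one machine with $n$ samples and $n^{d/2}$ machines with one sample each, all with logarithmic budgets. One shot gives error $n^{-1/2}$, which the large machine achieves alone. Two rounds give $n^{-1+1/d}$.
- A total of $D$ broadcast bits, over any number of rounds, improves on the one-shot error by a factor of at most $\sqrt{1+D}$. In particular, broadcasting the current model for polylogarithmically many rounds does not improve the rate.
- For a family of systems with one large machine, we determine the minimax error for every $D$.

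The main contribution is the lower bound behind the first and third statements. It uses a forest of nested cubes carrying noisy pointers, in which each machine can read the pointers only below a depth set by its sample size. We analyze the forest by removing machines in decreasing order of size. A Poisson coupling makes each removal possible even though the remaining machines, taken together, know the relevant pointers.

### C. Related Works

The closest work is [1], which builds on the convex theory of [2]. Our algorithms use the multi-resolution increments and local minimizers of those papers. What we add is the division of labor among unequal machines.

The lower bound of [1] hides one biased coin among fair ones. This is the hide-and-seek problem of Shamir [4], and related information bounds appear in [3], [5]. We adapt that approach in Appendix B. For unequal sample sizes it yields the interactive rate, so the one-shot rate needs another argument.

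Unequal machines have been studied in mean estimation, for bit budgets in [6] and for sample sizes and privacy budgets in [7]. Interaction is known to help in high-dimensional learning [8] and in block-sparse estimation [9]. Our separation holds in fixed dimension and disappears when the sample sizes are equal.

Alistarh and Korhonen [10] reduce set disjointness to non-convex optimization when machines hold arbitrary functions. Here all samples come from one distribution. Tyurin [11] bounds downlink cost for zero-respecting methods with random sparsification, whereas we allow arbitrary encodings.

Our proof borrows pointer chasing [12], the prefix conditioning used in round elimination [13], the Hellinger argument for disjointness [14], and sampling by a Poisson race [15].

### D. Outline

Section II defines the model. Section III states the lower bound, and Section IV gives a matching one-shot algorithm. Section V treats larger broadcast budgets. The proofs are in Sections VI and VII and in the appendices. Section VIII discusses what remains open.

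## II. Problem Definition

Fix $d\ge2$ and let $\Theta=[-1,1]^d$. Let $P$ be an unknown distribution over functions on $\Theta$ that are $1$-Lipschitz in the Euclidean norm, and let $F(\theta)=\mathbb E_{f\sim P}f(\theta)$. Machine $i$ observes $n_i\ge 1$ samples from $P$, and all samples are independent. The error of an estimate $\hat\theta$ is $F(\hat\theta)-F(\theta^*)$, where $\theta^*$ minimizes $F$.

A *$(B,D)$-protocol* has finitely many rounds. In each round, every machine sends a binary string to the server, and then the server broadcasts one string to all machines. A machine's string depends on its own samples, the earlier broadcasts, and a shared random seed. The lengths of all strings, which may be zero, are determined by the seed and the earlier broadcasts. Each machine sends at most $B\ge1$ bits in total, and the server broadcasts at most $D$ bits in total. The server then outputs $\hat\theta$.

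Let $R_D$ be the minimax expected error of such protocols. Thus $R_0$ is the one-shot error and $R_\infty$ is the interactive error. Our lower bounds allow the machines to run different programs. Our one-shot algorithm uses identical machines and private randomness, as in [1].

Put $L=\lceil\log_2(16NB)\rceil$. Positive constants $c,C$ depend only on $d$. The notation $\tilde\Theta,\tilde\Omega$ also hides powers of $L$. Information is measured in nats.

## III. The Lower Bound

For a set $A$ of machines, write $N_A=\sum_{i\in A}n_i$ and $S_{A^c}=\sum_{i\notin A}n_i^{d/2}$. A negative power of zero is read as $\infty$.

**Theorem 1.** *Let $0\le D\le NB$, let $A$ be any set of machines, and put*
$$K=1+D+B|A|,\qquad \rho=\min\Big(K^{-1/2}(BS_{A^c})^{-1/d},\ K^{-1/d}N_A^{-1/2}\Big).$$
*For every $(B,D)$-protocol there is a distribution $P$ under which, with probability at least $1/2$,*
$$F(\hat\theta)-F(\theta^*)\ge c\,\rho/L^{5}.$$

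The proof is given in Section VI. The choice $A=\emptyset$ gives our main bound.

**Corollary 1.** *For $0\le D\le NB$,*
$$R_D\ \ge\ \frac{c}{L^5\sqrt{1+D}}\,\Big(B\sum_i n_i^{d/2}\Big)^{-1/d}.$$

To interpret the exponent $d/2$, note that machine $i$ can compare two values of $F$ to accuracy $\epsilon$ when the points are within distance about $\epsilon\sqrt{n_i}$. Its message can therefore nominate good points for regions of total volume about $B(\epsilon\sqrt{n_i})^d$. The corollary says that these volumes must add up to roughly the volume of the domain.

## IV. Order Optimality of the Lower Bound and a Weighted Algorithm

Let $W=C_0L$, where $C_0\ge2^{d+1}$ is an integer depending only on $d$. Assume $B\ge W$ and put $b=\lfloor B/W\rfloor$. Messages consist of records, in which real numbers and points are rounded to precision $1/N$. We take $C_0$ large enough that a record fits in $W/2$ bits.

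Let $F^i$ be the average of the samples of machine $i$. If $n_1>N/W^3$, the largest machines send minimizers of their $F^i$, and the server outputs one of them. From now on assume $n_1\le N/W^3$.

Let $\nu$ be the smallest sample size for which $\sum_{i:n_i\le\nu}n_i^{d/2}\ge S/2$. Let $J\ge0$ be the largest integer with
$$2^{Jd}\le Nb/(\nu W^3).\tag{1}$$
Let $\mathcal G^j$ be the set of centers of the $2^{jd}$ dyadic subcubes of $\Theta$. For $p\in\mathcal G^j$, let $p'\in\mathcal G^{j-1}$ be its parent. The algorithm has three parts.

- **Increments.** If $J\geq1$, each machine with $n_i\le\nu$ picks a uniform level $j\in\{1,\dots,J\}$ and a uniform subset of $\min(b,2^{jd})$ points of $\mathcal G^j$. For each chosen $p$, it reports $n_i$, $p$, and $F^i(p)-F^i(p')$. The server sets $\hat F(0)=0$. It defines $\hat F(p)-\hat F(p')$ as the average of the reports for $p$ with weights $n_i$, or as zero if there are none.
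- **Candidates.** Each machine with $n_i\ge\nu$ draws $b$ independent uniform centers in $\Theta$. Around each center, it minimizes $F^i$ over the part of $\Theta$ within $\ell_\infty$-distance $r_i=\sqrt{n_i}\,(W/(bS))^{1/d}$. It reports the minimizer $\theta$ and the offset $F^i(\theta)-F^i(p(\theta))$, where $p(\theta)$ is a nearest point of $\mathcal G^J$.
- **Selection.** The server scores each candidate by $\hat F(p(\theta))$ plus its offset, and outputs a candidate of least score.

**Theorem 2.** *If $B\ge C_0L$, the expected error of this algorithm is at most $CL^3\big(N^{-1/2}+(BS)^{-1/d}\big)$.*

The proof is given in Section VII. Combining Theorem 2 with Corollary 1 and the centralized bound in Theorem 3(a) below, we obtain the following.

**Corollary 2.** *If $B\ge C_0L$, then $R_0=\tilde\Theta\big(N^{-1/2}+(BS)^{-1/d}\big)$. Moreover, $R_D=\tilde\Omega\big(R_0/\sqrt{1+D}\big)$ for every $D$.*

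For $D>NB$, the second assertion already follows from $R_D\ge cN^{-1/2}$ and $R_0\le 2\sqrt d$.

## V. Bounds under Large Broadcast Budget

If the server can send its coarse estimate of $F$ to the largest machine, that machine no longer has to guess the region.

**Theorem 3.**

*(a) For all $B\geq 1$,*
$$R_\infty\ge c\max\Big(N^{-1/2},\ L^{-1/2}\big(BNn_1^{d/2-1}\big)^{-1/d}\Big).$$

*(b) If $B\ge C_0L$, then for every $D$ there is a two-round $(B,D)$-protocol with expected error at most*
$$CL^3\Big(N^{-1/2}+n_1^{-1/2}\min(1+D,\ BN/n_1)^{-1/d}\Big).$$

Part (a) is proved in Appendix B and part (b) in Section VII. Together they determine $R_\infty$ up to polylogarithmic factors.

**Corollary 3.** *Let $d\ge3$, $n_1=n$, and $n_2=\dots=n_m=1$. Let $B\ge C_0L$ be polylogarithmic in $n$.*

*(a) If $m=\lceil n^{d/2}\rceil$, then $R_0=\tilde\Theta(n^{-1/2})$ and $R_\infty=\tilde\Theta(n^{-1+1/d})$.*

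*(b) If $n\le m\le n^{2-2/d}$, then for every $D$,*
$$R_D=\tilde\Theta\Big(n^{-1/2}\min(1+D,\ m/n)^{-1/d}\Big).$$

*Proof.* Part (a) follows by substitution, using $d/4\ge1-1/d$. In part (b), Theorem 3 gives the upper bound for all $D$ and the lower bound for $1+D\ge m/n$. For smaller $D$, apply Theorem 1 with $A=\{1\}$. Then $K=\tilde\Theta(1+D)$ and
$$(1+D)^{d/2-1}m\le m^{d/2}n^{1-d/2}\le n^{d/2}.$$
Hence $\rho=\tilde\Theta\big((1+D)^{-1/d}n^{-1/2}\big)$. ∎

The gap in part (a) is the largest possible. Indeed, $N\le S$ and $n_1^{d/2-1}\le S^{1-2/d}$, so Theorems 2 and 3 give $R_\infty=\tilde\Omega(R_0^{2-2/d})$ for every system with $B\ge C_0L$.

## VI. Proof of Theorem 1

Let $\Lambda=C_1L$, where $C_1$ is a large integer depending only on $d$. In this section, the constants $C$ do not depend on $C_1$. We write $o(1)$ for a quantity bounded by a function of $d$ and $\Lambda$ alone that tends to zero as $\Lambda\to\infty$.

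Set $\epsilon=\rho\Lambda^{-5}$, and let $t$ be the $d$th power of an integer with
$$\Lambda^3K\le t\le2^d\Lambda^3K.$$
We will use the elementary bounds $1/(2NB)\le\rho\le K^{-1/d}$ and $m\le e^{\Lambda/2}$.

We construct a prior on $P$ under which every deterministic $(B,D)$-protocol has error below $\epsilon$ with probability $o(1)$. Averaging over the seed and taking $C_1$ large then proves the theorem.

### A. A class of distributions

Partition $\Theta$ into $t$ equal cubes, called roots. These form level $0$. A cube of level $l$ has side $\Lambda a_l$, where
$$a_0=2t^{-1/d}/\Lambda,\qquad a_{l+1}=(1-2/\Lambda)\,a_l/2.$$
Removing a rim of width $a_l$ from such a cube leaves its core. The core is split into $2^d$ children of level $l+1$. Level $l$ thus has $k_l=t2^{dl}$ cubes.

For a cube $Q$ of level $l$, define
$$h_Q(\theta)=\min\big(a_l,\ \operatorname{dist}(\theta,\mathbb R^d\setminus Q)\big).$$
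This function is $1$-Lipschitz, vanishes outside $Q$, and equals $a_l$ on the core. The rims of different cubes have disjoint interiors. Hence any finite combination of the $h_Q$ with coefficients in $[-1,1]$ has gradient norm at most $1$ almost everywhere, and is $1$-Lipschitz.

Put $\beta_l=\epsilon/a_l$. Then $\beta_0\le\Lambda^{-5/2}$ and $2\beta_l\le\beta_{l+1}\le4\beta_l$. Let $T$ be the largest $l$ with $\beta_l\le1/4$. Since $\beta_l\ge2^l\epsilon$, we have $T+2\le\log_2(1/\epsilon)\le\Lambda$ for large $C_1$. Consequently,
$$\beta_l\le C\epsilon\Lambda k_l^{1/d}\qquad(l\le T+1).\tag{2}$$
The cubes of level $T$ are called leaves. For each leaf $v$, fix one child $v'$.

An instance has three parameters:

- a bit $x_j$ for each root $j$;
- a pointer from each cube of level less than $T$ to one of its children, the collection of pointers being denoted by $Z$;
- a bit $y_v$ for each leaf $v$.

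Root $j$ is *marked* if $x_j=1$. A cube of level $1,\dots,T$ is marked if its parent points to it. A sample from $P_{x,y,Z}$ is
$$f=-\sum_{Q:\ \mathrm{level}(Q)\le T}\sigma_Qh_Q-\beta_{T+1}\sum_vy_vh_{v'}.\tag{3}$$
Here the coins $\sigma_Q\in\{-1,1\}$ are independent. A marked cube of level $l$ has $\mathbb E\sigma_Q=\beta_l$, and all other coins are fair. Since $\beta_{T+1}\le1$, every sample is $1$-Lipschitz.

Let $V^j$ be the leaf reached from root $j$ by following the pointers, and let $w_j=y_{V^j}$. Each of the levels $0,\dots,T+1$ contributes an amount in $[-\epsilon,0]$ to $F(\theta)$. All these contributions can be nonzero only in the interior of a root $j$ with $x_j=w_j=1$. In such a root, $F$ attains the value $-(T+2)\epsilon$. Therefore:

> (★) If exactly one $j$ has $x_j=w_j=1$, every point with error below $\epsilon$ lies in the interior of root $j$.

### B. The level of a machine

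Define $\gamma_{i,l}=\beta_l\sqrt{2tn_i\Lambda}$. It measures how well machine $i$ can notice a change in $2t$ marks of level $l$. By (2), the definition of $\rho$, and $d\geq2$,
$$\frac{B\gamma_{i,l}^d}{k_l}\le CB\big(\Lambda^{-2}\rho\sqrt{Kn_i}\big)^d\le C\Lambda^{-4}\,\frac{n_i^{d/2}}{S_{A^c}}\qquad(i\notin A,\ l\le T).\tag{4}$$

Call a machine *exempt* if it belongs to $A'=A\cup\{i:\gamma_{i,0}>1\}$. For every other machine, let $l_i$ be the largest level with $\gamma_{i,l_i}\le1$. Since $\beta_{T+1}>1/4$, we have $l_i\le T$. Maximality gives $\gamma_{i,l_i}>1/4$, so (4) implies
$$\sum_{i\notin A'}B/k_{l_i}\le C\Lambda^{-4}.\tag{5}$$

For $i\in A'\setminus A$, both $B$ and $tn_i\beta_0^2$ are at most $B\gamma_{i,0}^d$. By (4), the latter quantities sum to at most $Ct\Lambda^{-4}$. We also have $D+B|A|\le t\Lambda^{-3}$ and, by (2), $N_A\beta_0^2\le C\Lambda^{-5}$. It follows that
$$\Delta:=D+B|A'|+\ln t+tN_{A'}\beta_0^2\ \le\ Ct\Lambda^{-3}\ln\Lambda.\tag{6}$$

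### C. A two-party simulation

Fix a deterministic $(B,D)$-protocol. We simulate it by a conversation between Alice, who holds $w\in\{0,1\}^t$, and Bob, who holds $x\in\{0,1\}^t$. The conversation will be long, but it will reveal little about the inputs.

Let $u$ denote the array of all coins in the samples of a machine. Let $p_i^{x,Z}(u)$ be its law for machine $i$. By (3), the pair $(u,y)$ determines the samples.

For every $i\notin A'$ and every possible array $u$, take an independent unit-rate Poisson process on $[0,\infty)$. Let $\Xi$ be the set of all resulting points $(i,u,s)$. Draw $Z$ uniformly and independently of $\Xi$, and define the *pool*
$$\mathcal C_0=\big\{(i,u,s)\in\Xi:\ s\le\Lambda e^{4\gamma_{i,0}}\,p_i^{0,Z}(u)\big\},$$
where the superscript $0$ means $x=0$. The pair $(Z,\mathcal C_0)$ is public and independent of the inputs. The conversation runs as follows.

1. Alice sets $y_{V^j}=w_j$. She privately draws all other $y_v$ as independent Bernoulli$(1/4)$ bits.
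2. Bob draws the root coins of the exempt machines according to $x$ and announces them. Alice privately draws their other coins according to $Z$.
3. For each $i\notin A'$, Bob silently selects the point $(i,u,s)$ in the pool that minimizes $s/p_i^{x,Z}(u)$.
4. In each round, Alice announces the message of each exempt machine. For *every* point $(i,u,s)$ in the pool, she also announces the message that machine $i$ would send on samples $(u,y)$, given the broadcasts so far. Bob computes and announces the server's broadcast from the messages of the exempt machines and the selected points. If a machine has no point in the pool, he uses all-zero messages for it.
5. Bob announces the index $\hat\jmath$ of a root containing the server's output.

Let $\Pi$ consist of $(Z,\mathcal C_0)$ and all announcements.

We first check that the simulation is accurate. Among all points of $\Xi$ belonging to machine $i$, the minimum of $s/p_i^{x,Z}(u)$ is a standard exponential variable, and the minimizing $u$ has law $p_i^{x,Z}$. The minimum exceeds $\Lambda$ with probability $e^{-\Lambda}$. By Lemma 4 in Appendix A, the minimizing $u$ violates $p_i^{x,Z}(u)\le e^{4\gamma_{i,0}}p_i^{0,Z}(u)$ with probability at most $e^{-\Lambda}$. Outside these two events, the minimizer lies in the pool and Bob selects it. Thus, for every $(x,y,Z)$, the simulation agrees with a true run on $P_{x,y,Z}$ except with probability $2me^{-\Lambda}=o(1)$.

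We use the input distribution $\mu$ of [14]. Draw independent fair bits $\kappa_1,\dots,\kappa_t$. If $\kappa_j=0$, set $x_j=0$ and draw $w_j$ uniformly. If $\kappa_j=1$, set $w_j=0$ and draw $x_j$ uniformly.

**Proposition 1.** *Under $\mu$, we have $I(x,w;\Pi)=o(1)\,t$.*

We prove this in the next subsection. We now deduce the theorem, following the argument of [14].

The variables $\kappa\to(x,w)\to\Pi$ form a Markov chain, and the pairs $(x_j,w_j)$ are independent given $\kappa$. Therefore
$$\sum_jI(x_j,w_j;\Pi\mid\kappa)\le I(x,w;\Pi\mid\kappa)\le I(x,w;\Pi).$$
Let $\Pi^j_{ab}$ be the law of $(\kappa_{-j},\Pi)$ when $(x_j,w_j)=(a,b)$ and the other pairs follow $\mu$. By Pinsker's inequality, the $j$th term on the left is at least
$$\tfrac14\mathrm{TV}(\Pi^j_{00},\Pi^j_{01})^2+\tfrac14\mathrm{TV}(\Pi^j_{00},\Pi^j_{10})^2.$$
Both distances are therefore $o(1)$ on average over $j$.

Given $\kappa_{-j}$, the two parties can sample $x_{-j}$ and $w_{-j}$ privately. Conditional on $\kappa_{-j}$ and the public variables, the probability of any sequence of announcements is thus a factor depending on $a$ times a factor depending on $b$. It follows that the Hellinger distance satisfies
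$$\mathrm{hel}(\Pi^j_{00},\Pi^j_{11})=\mathrm{hel}(\Pi^j_{01},\Pi^j_{10}).$$
Using $\mathrm{hel}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{hel}$, the triangle inequality, and Jensen's inequality, we find that $\mathrm{TV}(\Pi^j_{00},\Pi^j_{11})$ is also $o(1)$ on average.

Under $\mu$, the event $(x_j,w_j)=(0,0)$ has probability $1/2$. Hence
$$\frac1t\sum_j\Pi^j_{11}(\hat\jmath=j)\le\frac2t\sum_j\Pr_\mu(\hat\jmath=j)+o(1)=\frac2t+o(1).$$

Now define the prior. Choose $j$ uniformly, set $x_j=w_j=1$, draw the other pairs from $\mu$, and generate $Z$ and $y$ as above. This prior does not depend on the protocol, and $j$ is the only index with $x_j=w_j=1$. By (★) and the accuracy of the simulation, the error is below $\epsilon$ with probability $o(1)$. This proves Theorem 1.

### D. Proof of Proposition 1

All messages depend on the same vector $y$, so one message could act as a key that decodes another. We therefore cannot add up the information in individual messages. Instead, we remove the machines level by level, always conditioning on the messages that remain.

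**Notation.** Under $\mu$, the bits $y_v$ are i.i.d. Bernoulli$(1/4)$ and independent of $(Z,\Xi)$. Let $V=(V^1,\dots,V^t)$. Let $V_l^j$ be the level-$l$ ancestor of $V^j$, and let $V_l=(V_l^1,\dots,V_l^t)$.

Set $Z^0=Z$. Obtain $Z^{l+1}$ from $Z^l$ by replacing the pointers of the cubes $V_l^1,\dots,V_l^t$ with fresh uniform ones. Conditioning on $V_l$ fixes exactly those pointers of $Z$ that have been replaced in $Z^l$. So $Z^l$ is uniform given $V_l$, and
$$V_l\ \text{ is independent of }\ \xi_l:=(y,Z^l,\Xi).\tag{7}$$
The components of $V_l$ are independent and uniform among the level-$l$ descendants of their roots. The pair $(V_l,Z^l)$ determines $V$, and the pair $(V,Z^{l+1})$ determines $Z^l$.

Let $G$ consist of the announced root coins, the messages of the exempt machines, the broadcasts, and $\hat\jmath$. The root coins depend on the variables $x,y,\Xi,Z^0,\dots,Z^T$ only through $x$. Given $x$, their divergence from fair coins is at most $tN_{A'}\beta_0^2$. The rest of $G$ takes at most $t2^{D+B|A'|}$ values. Thus
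$$I\big(G;\ x,y,\Xi,Z^0,\dots,Z^T\big)\le\Delta.\tag{8}$$

For $l\le l_i$, put $\lambda_{i,l}=\Lambda\exp\big(4\sum_{r=0}^{l}\gamma_{i,r}\big)$. The $\gamma_{i,r}$ at least double with $r$, so $\lambda_{i,l}\le e^8\Lambda$. Extend the definition of the pool by
$$\mathcal C_l=\big\{(i,u,s)\in\Xi:\ l_i\ge l,\ \ s\le\lambda_{i,l}\,p_i^{0,Z^l}(u)\big\}.$$
Split $\mathcal C_l$ into $\mathcal C_l^=$ and $\mathcal C_l^+$, according to whether $l_i=l$ or $l_i>l$.

For a set $\mathcal C$ of points, let $Y(\mathcal C)$ list the messages that its points would send in all rounds, given the broadcasts recorded in $G$. This list is a function of $(\mathcal C,y,G)$. Define the views
$$O_l=\big(G,Z^l,\mathcal C_l,Y(\mathcal C_l)\big),\qquad O_l^+=\big(G,Z^l,\mathcal C_l^+,Y(\mathcal C_l^+)\big).$$
Then $O_0$ is equivalent to $\Pi$, and $O_T^+$ is equivalent to $(G,Z^T)$.

Order the leaves so that those of root $j$ precede those of root $j+1$. For random variables $O$ and $O'$, define
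$$q_v(O)=\Pr(y_v=1\mid O,y_{<v}),\qquad \delta(O;O')=\frac1t\sum_j\mathbb E\big|q_{V^j}(O)-q_{V^j}(O')\big|,$$
$$\Phi(O)=\frac1t\sum_j\mathbb E\big|q_{V^j}(O,V)-\tfrac14\big|.$$
If $O'$ is a function of $O$, Pinsker's inequality and the chain rule give
$$\sum_v\mathbb E\big(q_v(O)-q_v(O')\big)^2\le I(y;O\mid O').\tag{9}$$
The leaves $V^j$ are distinct. So in the same situation, the Cauchy–Schwarz inequality gives
$$\delta(O;O')\le\sqrt{I(y;O\mid O')/t}.\tag{10}$$

The first lemma removes the machines of level $l$. Let $m_l$ be their number.

**Lemma 1.** *For $0\le l\le T$,*
$$\Phi(O_l)\le\Phi(O_l^+)+4\sqrt{\Delta/t}+C\sqrt{\Lambda Bm_l/k_l}.$$

*Proof.* By (7) and (8), $I(V_l;\xi_l,G)\le\Delta$. For $O\in\{O_l,O_l^+\}$, the pair $(y,O)$ is a function of $(\xi_l,G)$. Hence $I(y;V\mid O)=I(y;V_l\mid O)\le\Delta$, and (10) gives $\delta((O,V);O)\le\sqrt{\Delta/t}$. By the triangle inequality,
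$$\Phi(O_l)\le\Phi(O_l^+)+2\sqrt{\Delta/t}+\delta(O_l;O_l^+).\tag{11}$$

For a cube $Q$ of level $l$, let $v(Q)$ be the leaf reached from $Q$ along $Z^l$, and put
$$e(Q)=\big|q_{v(Q)}(O_l)-q_{v(Q)}(O_l^+)\big|\in[0,1].$$
The function $e$ is determined by $(\xi_l,G)$, and $\delta(O_l;O_l^+)=t^{-1}\sum_j\mathbb E\,e(V_l^j)$.

The components of $V_l$ are independent, so $\sum_jI(V_l^j;\xi_l,G)\le\Delta$. By Pinsker's inequality, replacing each $V_l^j$ with a copy independent of $(\xi_l,G)$ changes this average by at most $\sqrt{\Delta/t}$. The leaves $v(Q)$ are distinct, so (9) yields
$$\delta(O_l;O_l^+)\le\sqrt{\Delta/t}+\frac1{k_l}\sum_Q\mathbb E\,e(Q)\le\sqrt{\Delta/t}+\sqrt{I(y;O_l\mid O_l^+)/k_l}.\tag{12}$$

It remains to bound the last information. Given $Z^l$, the set $\mathcal C_l^=$ is independent of $(y,\mathcal C_l^+)$. Using (8),
$$I(y;\mathcal C_l^=\mid O_l^+)\le I(\mathcal C_l^=;y,G\mid Z^l,\mathcal C_l^+)=I(\mathcal C_l^=;G\mid y,Z^l,\mathcal C_l^+)\le\Delta.$$
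Given $G$ and $\mathcal C_l^=$, the list $Y(\mathcal C_l^=)$ takes at most $2^{B|\mathcal C_l^=|}$ values. Also $\mathbb E|\mathcal C_l^=|\le e^8\Lambda m_l$. Therefore
$$I(y;O_l\mid O_l^+)\le\Delta+e^8\Lambda Bm_l.$$
Substitute this into (12) and (11), and use $k_l\ge t$. ∎

The second lemma moves the remaining machines to the next pool.

**Lemma 2.** *For $0\le l<T$, we have $\Phi(O_l^+)\le\Phi(O_{l+1})+C\Lambda e^{-\Lambda/2}$.*

*Proof.* Condition on $Z^l$ and $Z^{l+1}$, and consider a machine with $l_i>l$. The laws $p=p_i^{0,Z^l}$ and $p'=p_i^{0,Z^{l+1}}$ differ in at most $2tn_i$ coins, all of level $l+1$. By Lemma 4, the expected number of points of this machine in $\mathcal C_l^+\setminus\mathcal C_{l+1}$ is
$$\sum_u\big(\lambda_{i,l}\,p(u)-\lambda_{i,l+1}\,p'(u)\big)_+\le\lambda_{i,l}\Pr_{u\sim p}\big(p(u)>e^{4\gamma_{i,l+1}}p'(u)\big)\le e^8\Lambda e^{-\Lambda}.$$
Summing over the machines shows that $\mathcal C_l^+\subseteq\mathcal C_{l+1}$ except with probability $C\Lambda e^{-\Lambda/2}$.

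When the inclusion holds, $O_l^+$ can be computed from $(O_{l+1},V)$. First recover $Z^l$. Then keep the points with $s\le\lambda_{i,l}\,p_i^{0,Z^l}(u)$, together with their messages.

Finally, for any $O$,
$$\Phi(O)=\max_{g_1,\dots,g_t}\ \frac1t\sum_j\mathbb E\Big[g_j(O,V,y_{<V^j})\,\big(y_{V^j}-\tfrac14\big)\Big],$$
where the functions $g_j$ take values in $[-1,1]$. Apply the optimal functions for $O_l^+$ to the view just reconstructed. The loss is at most twice the probability that the inclusion fails. ∎

We now combine the lemmas. Since $y$ is independent of $(Z^T,V)$, inequality (8) gives $I(y;O_T^+,V)\le\Delta$. Applying (10) with a constant $O'$ shows that $\Phi(O_T^+)\le\sqrt{\Delta/t}$. Alternate Lemmas 1 and 2 over the $T+1\le\Lambda$ levels. By the Cauchy–Schwarz inequality, (5), and (6),
$$\Phi(\Pi)\le C\Lambda\sqrt{\Delta/t}+C\Lambda\Big(\sum_l\frac{Bm_l}{k_l}\Big)^{1/2}+C\Lambda^2e^{-\Lambda/2}\le C\sqrt{\frac{\ln\Lambda}{\Lambda}}.$$

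The bits $w_j$ are independent, and $w_{<j}$ is a function of $(V,y_{<V^j})$. The binary divergence satisfies $\mathrm{KL}(q\,\|\,\tfrac14)\le\tfrac{16}3(q-\tfrac14)^2\le4|q-\tfrac14|$. Hence
$$I(w;\Pi)\le\sum_jI\big(w_j;\ \Pi,V,y_{<V^j}\big)\le4t\,\Phi(\Pi).$$

Finally, $\Pi$ is a function of $(G,\xi_0)$. The variable $\xi_0$ determines $w$ and is independent of $x$ given $w$. So $I(x;\Pi\mid w)\le I(x;G\mid\xi_0)\le\Delta$. Adding the two bounds proves Proposition 1. ∎

## VII. Proofs of Theorem 2 and Theorem 3(b)

The error never exceeds $2\sqrt d$, so we may discard events of probability $O(1/N)$. Rounding contributes $O(L/N)$ to the error. Both amounts are absorbed by the stated bounds.

Apply Hoeffding's inequality to every machine and every pair of points in a $1/N$-net of $\Theta$. By a union bound and the Lipschitz property, with probability at least $1-1/N$,
$$\big|(F^i-F)(\theta)-(F^i-F)(\theta')\big|\le C\sqrt L\,\Big(\frac{\|\theta-\theta'\|}{\sqrt{n_i}}+\frac1N\Big)\quad\text{for all }i,\theta,\theta'.\tag{13}$$
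If $n_1>N/W^3$, the empirical minimizer of a largest machine therefore has error at most $CL^2/\sqrt N$. This proves both theorems in that case. Assume now that $n_1\le N/W^3$, and write
$$\eta(\nu)=N^{-1/2}+\big(BN\nu^{d/2-1}\big)^{-1/d}.$$

**Lemma 3.** *Let $\nu\le n_1$ be any threshold such that the machines with $n_i\le\nu$ hold at least $N/2$ samples. Define $J$ by (1) and run the Increments part of the algorithm. Then $2^{-J}/\sqrt\nu\le CL^2\eta(\nu)$. Moreover, with probability $1-O(1/N)$,*
$$|\hat F(p)-F(p)+F(0)|\le CL^3\eta(\nu)\qquad\text{for all }j\le J,\ p\in\mathcal G^j.$$

*Proof.* The first assertion follows from the maximality of $J$, together with $b\ge B/(2W)$ and $d\ge2$.

For $p\in\mathcal G^j$ with $j\ge1$, let $N_p$ be the total sample size of the machines that report $p$. It is a sum of independent terms in $[0,\nu]$. By (1), $N\ge\nu W^3$, and $J\le L$,
$$\mathbb EN_p\ge\frac N{2L}\min(1,\,b2^{-jd})\ge\nu W^2.$$
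The Chernoff bound gives $N_p\ge\mathbb EN_p/2$ except with probability $e^{-W^2/8}$. There are at most $2NB$ grid points, so this holds for all of them with probability $1-O(1/N)$.

Condition on the machines' choices. The estimated increment at $p$ is an average of $N_p$ independent variables bounded by $\sqrt d\,2^{-j}$. By Hoeffding's inequality, with probability $1-O(1/N)$ its error is, for all $p$, at most
$$C2^{-j}\sqrt{L/N_p}\le CL\Big(\frac{2^{-j}}{\sqrt N}+\frac{2^{j(d/2-1)}}{\sqrt{Nb}}\Big)\le CL\Big(\frac{2^{-j}}{\sqrt N}+\frac{2^{-J}}{\sqrt{\nu W^3}}\Big).$$
Summing over at most $L$ levels proves the lemma. ∎

*Proof of Theorem 2.* The choice of $\nu$ in Section IV gives
$$\sum_{n_i\le\nu}n_i\ \ge\ \tfrac12S\nu^{1-d/2}\ \ge\ \sum_{n_i>\nu}n_i.$$
Thus Lemma 3 applies, and $\eta(\nu)\le N^{-1/2}+2(BS)^{-1/d}$. Every candidate $\theta$ comes from a machine with $n_i\ge\nu$. By (13) and Lemma 3, its score is within $CL^3\eta(\nu)$ of $F(\theta)-F(0)$.

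Each region searched by machine $i$ contains $\theta^*$ with probability at least $\min(1,r_i/2)^d$. By the minimality of $\nu$, we have $\sum_{n_i\ge\nu}n_i^{d/2}\ge S/2$. So all the regions miss $\theta^*$ with probability at most $\exp(-W/2^{d+1})\le1/N$.

By (13), the candidate from a region containing $\theta^*$ has error at most
$$C\sqrt L\,\big(r_i/\sqrt{n_i}+1/N\big)\le CL^{3/2}\big((BS)^{-1/d}+N^{-1/2}\big).$$
The selected candidate is worse by at most twice the largest scoring error. ∎

*Proof of Theorem 3(b).* In the first round, run the Increments part with $\nu=n_1$. This uses at most $B/2$ bits per machine. Let $j\le J$ be the largest level with $2^{jd}W\le D$, and let the server broadcast $\hat F$ on $\mathcal G^j$. If there is no such level, take $j=0$ and broadcast nothing.

Machine 1 minimizes $\hat F(p)+F^1(\theta)-F^1(p)$ over all $p\in\mathcal G^j$ and all $\theta$ in the cube of $p$. It sends the minimizing $\theta$, which the server outputs. By (13) and Lemma 3, the error is at most
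$$CL^3\eta(n_1)+C2^{-j}\sqrt{L/n_1}.$$
The claim follows because $2^{-j}\le2^{-J}+C\big(W/(1+D)\big)^{1/d}$. ∎

## VIII. Discussions

We determined the one-shot and interactive minimax errors for arbitrary sample sizes, up to polylogarithmic factors. In the communication term, machine $i$ has weight $n_i^{d/2}$ in one shot and weight $n_in_1^{d/2-1}$ under interaction. The equal-size rate of [1] thus cannot be improved polynomially by adding rounds, while its extension to unequal sizes can.

We have not optimized the logarithmic factors or the dependence on $d$. For equal sample sizes, the logarithmic factor in the lower bound of [1] is better than that of Theorem 1.

Two questions remain. The first is the exact dependence on $D$, which we know only in special cases such as Corollary 3(b). Our algorithms give, up to polylogarithmic factors, the error
$$N^{-1/2}+\min\big(BS+Dn_1^{d/2},\ BNn_1^{d/2-1}\big)^{-1/d},$$
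and we conjecture that this is optimal for all systems. The second concerns a server that may send a different $D$-bit message to each machine. Theorem 1 then applies only with the total downlink $mD$ in place of $D$.

## Appendix A: A Concentration Inequality

**Lemma 4.** *Let $p$ and $p'$ be product distributions on sign vectors. Suppose that they differ in at most $n$ coordinates, and that in those coordinates all means lie in $[0,\beta]$, where $\beta\le1/4$. Let $z\ge1$, and suppose that $\gamma=\beta\sqrt{nz}\le1$. Then*
$$\Pr_{u\sim p}\big(p(u)>e^{4\gamma}p'(u)\big)\le e^{-z}.$$

*Proof.* Under $p$, the variable $\ln(p/p')$ is a sum of at most $n$ independent terms. Each has absolute value at most $\beta/(1-\beta)\le4\beta/3$. Each has mean at most $\beta^2/(1-\beta^2)\le2\beta^2$, because KL divergence is bounded by $\chi^2$ divergence. By Hoeffding's inequality, the sum exceeds $2n\beta^2+2\beta\sqrt{nz}$ with probability at most $e^{-z}$. This threshold is at most $4\gamma$. ∎

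## Appendix B: Proof of Theorem 3(a)

Fix the seed. Partition $\Theta$ into $k\ge4$ equal cubes $Q_1,\dots,Q_k$, and let
$$f(\theta)=-\sum_j\sigma_j\operatorname{dist}(\theta,\mathbb R^d\setminus Q_j),$$
with independent signs $\sigma_j$. Under $P_0$ all signs are fair. Under $P_j$, the sign $\sigma_j$ has mean $\beta$ and the others are fair. The error under $P_j$ is $\beta k^{-1/d}$ unless $\hat\theta$ lies in the interior of $Q_j$.

Let $\Pi_j$ be the law of the full transcript $\Pi$ under $P_j$. Suppose that
$$\frac1k\sum_{j=1}^k\mathrm{TV}(\Pi_0,\Pi_j)\le\frac14.\tag{14}$$
Then the correct cube is found with average probability at most $1/k+1/4\le1/2$. If (14) holds for every seed, it follows that $R_\infty\ge\beta k^{-1/d}/2$.

For the centralized term, take $k=2^d$ and $\beta=1/(4\sqrt N)$. The divergence between the laws of the complete data is at most $N\beta^2=1/16$. Pinsker's inequality gives (14).

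For the second term, take $\beta=1/(16\sqrt{n_1L})$, and let $k$ be the smallest $d$th power that is at least $100BN/n_1$. Put $\gamma_i=\beta\sqrt{n_iL}\le1/16$. Let $X_{ij}$ be the $n_i$ outcomes of coin $j$ at machine $i$, and let $X_i$ be all the data of that machine.

Clip the likelihood ratio of biased to fair outcomes to $[e^{-4\gamma_i},e^{4\gamma_i}]$, and renormalize it to obtain a density $\ell_i$. Then
$$\ell_i\ge1/2,\qquad|\ell_i-1|\le e^{8\gamma_i}-1\le\sqrt{n_i/n_1}.$$
By Lemma 4, applied in both directions with $z=L$, this changes the biased law by at most $2e^{-L}$ in total variation. Let $\Pi_j'$ be the transcript law when each $X_{ij}$ has the modified law. Then $\mathrm{TV}(\Pi_j,\Pi_j')\le2me^{-L}\le1/8$.

The data consistent with a transcript form a product set across machines. Under $P_0$, the machines therefore remain independent given $\Pi$, and
$$\frac{d\Pi_j'}{d\Pi_0}=\prod_ig_{ij},\qquad g_{ij}=\mathbb E_0[\ell_i(X_{ij})\mid\Pi].$$
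We have $\mathbb E_0g_{ij}=1$, and $-\ln g\le1-g+(g-1)^2$ for $g\ge1/2$. Together with Pinsker's inequality, this gives
$$\mathrm{KL}(\Pi_0\|\Pi_j')\le\sum_i\mathbb E_0(g_{ij}-1)^2\le2\sum_i\frac{n_i}{n_1}\,I_0(X_{ij};\Pi).$$

Given the other machines' data, the transcript is determined by the bits that machine $i$ sends. By independence under $P_0$,
$$\sum_jI_0(X_{ij};\Pi)\le I_0(X_i;\Pi)\le I_0(X_i;\Pi\mid X_{-i})\le B.$$
The average divergence over $j$ is therefore at most $2BN/(n_1k)\le1/50$. Hence the average of $\mathrm{TV}(\Pi_0,\Pi_j')$ is at most $1/10$, and (14) follows. Finally,
$$\beta k^{-1/d}\ge cL^{-1/2}\big(BNn_1^{d/2-1}\big)^{-1/d}.\qquad∎$$

## References

[1] A. Sharifnassab, S. Salehkaleybar, and S. J. Golestani, "Order optimal bounds for one-shot federated learning over non-convex loss functions," arXiv:2108.08677.

[2] S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," *J. Mach. Learn. Res.*, vol. 22, 2021.

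[3] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and Y. Zhang, "Optimality guarantees for distributed statistical estimation," arXiv:1405.0782.

[4] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NeurIPS*, 2014.

[5] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[6] T. T. Cai and H. Wei, "Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms," arXiv:2001.08877.

[7] J. K. C. Ng, T. B. Berrett, and Y. Yu, "Federated differential privacy with batch contamination," arXiv:2611.23551.

[8] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *Proc. STOC*, 2020.

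[9] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "The role of interactivity in structured estimation," arXiv:2203.06870.

[10] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[11] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[12] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[13] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, 1998.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
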